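# How to Prove Sigma-Pi Interpolation on Regular Grids by Changing One Sign

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We give a short, complete proof of Lenze's theorem that three-layer feedforward networks with hyperbolic sigma-pi units reproduce arbitrary data on a regular grid. Each training value enters the network output through $2^n$ signed terms. At its own grid point these terms add up to that value, and at every other grid point they cancel in pairs. The argument is the same in all dimensions and needs neither a decomposition of the grid into orthants nor the additivity of interval functions. Two examples display the cancellation for the XOR-problem and show that the constant in the theorem is best possible.*

**Keywords**—Sigma-pi neural networks, Hyperbolic interpolation operators, Regular training sets, Fundamental functions, Pairwise cancellation, XOR-problem.

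## 1. INTRODUCTION

Feedforward networks with one hidden layer of sigmoidal units can approximate every continuous function on a cube (cf. Cybenko, 1989; Hornik, Stinchcombe, & White, 1989). Finding suitable weights is a separate problem. For sigma-pi units, which may multiply their inputs (cf. Rumelhart & McClelland, 1986; Giles & Maxwell, 1987), Lenze (1994a) gave explicit weights that reproduce any data on a regular grid. His theorem rests on a summation identity, for which he sketches a proof in two dimensions and refers to Lenze (1989, Lemmas 3.1 and 3.2) for the ideas needed in general. Below, we prove the theorem in every dimension, under the original hypotheses and from the definitions alone, by looking at one training value at a time.

## 2. NOTATION AND RESULTS

Fix positive integers $n, J_1,\dots,J_n$ and positive reals $b_1,\dots,b_n$. Put $h_k:=b_k/J_k$, $\mathbf e:=(1,\dots,1)$, and

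$$\mathbf{h_j}:=(h_1j_1,\dots,h_nj_n),\qquad \mathbf j\in\mathbb Z^n.$$

Inequalities between vectors are read componentwise. The training data are arbitrary real numbers $f(\mathbf{h_j})$, $\mathbf 0\le\mathbf j\le\mathbf J$. For all other $\mathbf j\in\mathbb Z^n$ we set $f(\mathbf{h_j}):=0$.

A corner of a grid cell $[\mathbf c,\mathbf d]=[\mathbf{h_j},\mathbf{h_{j+e}}]$ is a point $\mathbf y$ with $y_k\in\{c_k,d_k\}$ for every $k$. The iterated difference of $f$ on this cell is

$$\Delta_f[\mathbf c,\mathbf d]:=\sum_{\mathbf y\text{ corner of }[\mathbf c,\mathbf d]}(-1)^{\#\{k\,:\,y_k=c_k\}}f(\mathbf y). \tag{1}$$

DEFINITION 1. *A generalized sigmoidal function is a bounded map $\sigma\colon\mathbb R\to\mathbb R$ with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. We call it admissible if*

$$\sigma(\xi)=0\quad\text{for }\xi\le-2^{-n},\qquad \sigma(\xi)=1\quad\text{for }\xi\ge 2^{-n}. \tag{2}$$

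Admissibility is exactly hypothesis (17) of Lenze (1994a). His operator is

$$\Omega^{(\mathbf h)}(f)(\mathbf x):=(-1)^n2^{1-n}\sum_{-\mathbf e\le\mathbf j\le\mathbf J}\sigma\left(\prod_{k=1}^n\left(j_k+\frac12-\frac{x_k}{h_k}\right)\right)\Delta_f[\mathbf{h_j},\mathbf{h_{j+e}}]. \tag{3}$$

The coefficient of a single training value in (3) will turn out to be a value of

$$L(\mathbf t):=2^{1-n}\sum_{\boldsymbol\varepsilon\in\{-1,1\}^n}\varepsilon_1\cdots\varepsilon_n\;\sigma\left(\prod_{k=1}^n\left(t_k+\frac{\varepsilon_k}{2}\right)\right),\qquad \mathbf t\in\mathbb R^n. \tag{4}$$

LEMMA 1. *If $\sigma$ is admissible, then $L(\mathbf 0)=1$ and $L(\mathbf t)=0$ for all other $\mathbf t\in\mathbb Z^n$.*

*Proof.* For $\mathbf t\in\mathbb Z^n$ every factor $t_k+\varepsilon_k/2$ has modulus at least $\frac12$. By (2), each value of $\sigma$ in (4) is therefore $1$ or $0$ according as its argument is positive or negative.

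If $\mathbf t=\mathbf 0$, the $2^{n-1}$ summands with $\varepsilon_1\cdots\varepsilon_n=1$ equal $1$ and the others vanish, so $L(\mathbf 0)=1$.

Otherwise, fix $k$ with $t_k\ne0$. Since $t_k+\frac12$ and $t_k-\frac12$ have the same sign, replacing $\varepsilon_k$ by $-\varepsilon_k$ preserves the value of $\sigma$ and negates $\varepsilon_1\cdots\varepsilon_n$. Hence the summands cancel in pairs. ■

THEOREM 1 (Lenze, 1994a). *If $\sigma$ is admissible, then*

$$\Omega^{(\mathbf h)}(f)(\mathbf{h_i})=f(\mathbf{h_i}),\qquad \mathbf 0\le\mathbf i\le\mathbf J. \tag{5}$$

*Proof.* We collect the terms of (3) containing a given value $f(\mathbf{h_m})$, $\mathbf 0\le\mathbf m\le\mathbf J$. The point $\mathbf{h_m}$ is a corner of $[\mathbf{h_j},\mathbf{h_{j+e}}]$ precisely when each $j_k$ is $m_k$ or $m_k-1$, that is, when

$$j_k+\frac12=m_k+\frac{\varepsilon_k}{2},\qquad \varepsilon_k\in\{-1,1\},\quad 1\le k\le n.$$

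All these $2^n$ indices $\mathbf j$ occur in (3). The $k$th coordinate of $\mathbf{h_m}$ is at the lower end of the cell exactly when $\varepsilon_k=1$, so (1) gives $f(\mathbf{h_m})$ the sign $\prod_k(-\varepsilon_k)=(-1)^n\varepsilon_1\cdots\varepsilon_n$. Thus

$$\Omega^{(\mathbf h)}(f)(\mathbf x)=\sum_{\mathbf 0\le\mathbf m\le\mathbf J}f(\mathbf{h_m})\,L\left(m_1-\frac{x_1}{h_1},\dots,m_n-\frac{x_n}{h_n}\right). \tag{6}$$

At $\mathbf x=\mathbf{h_i}$ the argument of $L$ is $\mathbf m-\mathbf i$, and by Lemma 1 the sum equals $f(\mathbf{h_i})$. ■

To read the theorem as a statement on networks, note that each argument of $\sigma$ in (3) is a constant plus a weighted sum of products of distinct inputs $x_k$. So (3) is the output of a three-layer network with $\prod_k(J_k+2)$ hidden sigma-pi units and output weights $(-1)^n2^{1-n}\Delta_f[\mathbf{h_j},\mathbf{h_{j+e}}]$. By (5), this network makes no error on its training set.

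REMARKS. First, we compare the argument with that of Lenze (1994a), the only earlier proof known to us. He splits the grid into quadrants about $\mathbf{h_i}$ and merges the cells of each contributing quadrant into one large box by the additivity of $\Delta_f$, for which he cites Saks (1937). To make this route self-contained in $n$ dimensions, one has to select the contributing orthants, prove additivity and extend it to subdivisions into many cells, and then find the surviving corner of each large box and its sign. The proof above uses $\Delta_f$ only on single cells, through its definition. The sum over the grid is regrouped once, and all cancellation comes from the fact that $t+\frac12$ and $t-\frac12$ have the same sign for a nonzero integer $t$.

Second, several ingredients are due to others. The bound $2^{-n}$ on the products, which opens the proof of Lemma 1, is taken from Lenze (1994a). The regrouping (6) is a form of Abel's summation by parts, and cancellation by a sign-reversing involution is a standard combinatorial device (cf. Stanley, 1986, Chapter 2). The idea of building local basis functions from sigmoidal functions with hyperbolic arguments appears in Lenze (1994b), whose abstract reports results on their decay, integrability, and partition of unity. We therefore claim no priority for $L$ or for representations such as (6). We have seen only the abstract of that paper, and we know Lenze (1989) only through Lenze (1994a).

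Third, the derivation of (6) uses no property of $\sigma$, and Lemma 1 evaluates $\sigma$ only at odd multiples of $2^{-n}$. Hence (5) holds for every function $\sigma$ that equals $1$ at the positive and $0$ at the negative odd multiples of $2^{-n}$.

## 3. EXAMPLES

We first display the cancellation for $n=2$ and admissible $\sigma$. With the sign vectors in the order $(+,+)$, $(+,-)$, $(-,+)$, $(-,-)$, formula (4) gives:

| $\mathbf t$ | Arguments of $\sigma$ | $2L(\mathbf t)$ |
|---|---|---|
| $(0,0)$ | $\frac14,\ -\frac14,\ -\frac14,\ \frac14$ | $1-0-0+1=2$ |
| $(1,0)$ | $\frac34,\ -\frac34,\ \frac14,\ -\frac14$ | $1-0-1+0=0$ |
| $(1,1)$ | $\frac94,\ \frac34,\ \frac34,\ \frac14$ | $1-1-1+1=0$ |

In the last two rows, changing $\varepsilon_1$ pairs the first term with the third and the second with the fourth. For the XOR-problem we have $\mathbf h=\mathbf J=(1,1)$, with value $1$ at $(1,0)$ and $(0,1)$ and value $0$ at $(0,0)$ and $(1,1)$. By (6), the network computes

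$$\Omega^{(\mathbf e)}(\mathrm{XOR})(\mathbf x)=L(1-x_1,-x_2)+L(-x_1,1-x_2).$$

Among the four training inputs, the first term responds only to $(1,0)$ and the second only to $(0,1)$.

Our second example shows that $2^{-n}$ in (2) cannot be replaced by any $c>2^{-n}$, in any dimension or on any grid. Let $\sigma$ be $0$ on $(-\infty,-c]$, $1$ on $[c,\infty)$, and linear on $[-c,c]$. Take data equal to $1$ at the origin and $0$ elsewhere. Then (6) and (4) give

$$\Omega^{(\mathbf h)}(f)(\mathbf 0)=L(\mathbf 0)=\sigma(2^{-n})-\sigma(-2^{-n})=\frac{2^{-n}}{c}<1=f(\mathbf 0),$$

so interpolation fails.

## 4. CONCLUSIONS

We have proved Lenze's interpolation theorem for every dimension, every regular grid, and every admissible sigmoidal function, without appeal to any earlier result. The proof consists of reading off the coefficient of one training value and changing one sign in it. The same coefficient shows which values of the sigmoidal function matter at the grid points and why the constant $2^{-n}$ is sharp.
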